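# Recognizing Opponents One at a Time: Limits on Convergence to Nash Equilibrium Patterns

Claude

*Autonomous unpublished manuscript*

Sonsino (1997) proved that myopic players who recognize cycles of bounded length in the joint history of play converge to a pattern of pure Nash equilibria in generic "simple" games. We adapt his assumptions to players who recognize cycles of length at most $L$ in each opponent's play separately. We then ask how many observations must precede recognition if convergence is to be guaranteed. For $L=1$ and $n\ge3$ players the answer is exactly $n+1$. For finite $L\ge2$ it is at most $4L$ with two players and $L^2/2+O(L)$ with three. With four players no number suffices. Removing the length bound, with priority to longer patterns, does not restore the guarantee. In one four-player game of identical interests, whatever the recognition thresholds, some learning model satisfying the assumptions doubles the period of play forever. *Journal of Economic Literature* Classification Numbers: C72, D83.

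## 1. INTRODUCTION

Players who meet repeatedly can learn to take turns. Sonsino (1997) explained this with two assumptions. When a short cycle of action profiles has repeated often enough, the players expect it to continue. Otherwise they are confused, and with probability at least $\epsilon$ each of them tries any one of several simple predictions. He showed that in generic simple games, myopic play converges almost surely to a cycle of pure Nash equilibria.

The cycles in that theorem involve all the players at once. An opponent who has alternated between two actions for a thousand periods is not recognized as long as somebody else behaves irregularly. Sonsino calls regularities that involve only some of the players *patterns of partial dimensionality*. His Section 8.2 lists them among the patterns left out of the model, and suggests that convergence should survive the recognition of some of these omitted patterns.

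We study how far the theorem extends in this direction. Our players examine each opponent's record separately. An opponent who has followed a cycle of length at most $L$ for long enough is expected to continue it. The other opponents are predicted as in the confused mode of the original model.

Let $K^*(n,L)$ be the number of observations that must be required before recognition to guarantee convergence in all generic simple $n$-player games. For joint patterns, Sonsino's theorem needs only $3L-1$ observations, whatever the number of players. We keep this as a minimum and prove the following.

| Patterns recognized | Players | Observations needed |
|---|---|---|
| $L=1$ | $n\ge3$ | $K^*=n+1$ |
| $2\le L<\infty$ | $n=2$ | $K^*\le4L$ |
| $2\le L<\infty$ | $n=3$ | $K^*=L^2/2+O(L)$ |
| $2\le L<\infty$ | $n\ge4$ | $K^*=\infty$ |

The last line comes from a single game of identical interests, in which a short cycle generates one that is too long to recognize. One might therefore blame the bound $L$. Our main example shows that the failure persists without it.

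In that example two pairs of players have identical interests and recognize cycles of every length, giving priority to longer ones. The first pair follows a cycle, and the second pair responds with a cycle twice as long. Once the longer cycle is recognized, the second pair sustains it unaided. The first pair then abandons its own cycle and responds with one that is twice as long again. Every cycle is eventually learned, and learning it creates a longer one. The same game works for all recognition thresholds.

The closest earlier work is Sonsino's, and our positive results use his idea that independent trembles span a subgame. Hurkens (1995) and Sanchirico (1996) obtain related convergence results for sets closed under best responses. Aoyagi (1996) and Lambson and Probst (2004) study beliefs that condition on patterns in past play. Nachbar (1997) and Foster and Young (2001) show that optimization can generate behavior that Bayesian players fail to predict. Our main example shares that theme, but arises in a setting usually favorable to learning. Fictitious play converges in beliefs when interests are identical (Monderer and Shapley, 1996), and some uncoupled rules find a pure equilibrium whenever one exists (Hart and Mas-Colell, 2006). We know of no earlier bounds or counterexamples for Sonsino's model with patterns of partial dimensionality.

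Section 2 illustrates two obstacles to convergence, and Section 3 defines the model. Sections 4–6 establish the table. Section 7 constructs the period-doubling example. Section 8 discusses the assumptions. The proofs are in the Appendix.

## 2. EXAMPLES

### 2.1. *Conventions of Different Lengths*

Let $L=3$, and require at least eight observations for recognition. Players 1 and 2 play a coordination game with actions $A$ and $B$, and so do players 3 and 4. Player 5 prefers *In* when players 1 and 3 both choose $A$, and *Out* otherwise. Player 6 wants to match player 5.

Suppose that the first pair follows the cycle $A,B$, the second follows $A,B,B$, and all four players have been recognized. These conventions last forever. Player 5 predicts them correctly and chooses *In* once every six periods. No eight of these actions in a row have a period of at most three, so player 6 remains confused about him. Each time player 5 is about to choose *In*, player 6 expects another *Out* with probability at least $\epsilon$. Play is therefore out of equilibrium infinitely often.

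### 2.2. *Forecasts That Suppress Experimentation*

Suppose that best responses lead around a cycle in which $n$ players change their actions in rotation, one at each date. In the original model a confused player may remember what followed the current profile last time, and respond to that. This is how play escapes from the cycle.

Now let the players recognize anyone who has kept the same action for $n$ periods. The player who is about to move has always done so. Everyone is sure that he will stay put, and the escape never occurs.

## 3. THE MODEL: NOTATION AND DEFINITIONS

### 3.1. *The Stage Game*

The game $\Gamma$ has $n\ge2$ players, finite action sets $S^i$, and profile set $S=\prod_iS^i$. It is *generic* if each player $i$ has a unique best response $\mathrm{BR}^i(s)$ to every pure profile $s^{-i}$ of his opponents. A *PN* is a pure Nash equilibrium, that is, a profile with $\mathrm{BR}(s)=s$.

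A nonempty product set $X\subseteq S$ is *closed* if $\mathrm{BR}(X)\subseteq X$. Following Sonsino, we call $\Gamma$ *simple* if every closed set contains a PN.

A generic game with a common payoff function is simple, since a maximizer of the payoff over a closed set is a PN. We will define two such games using integer payoffs. In each, we add distinct numbers from $[0,1)$ to the payoffs of the different profiles. This makes the game generic and preserves all strict preferences.

### 3.2. *Individual Patterns*

Write $z_t=s_1,\dots,s_t$ for a history of length $t$. A sequence has *period* $l$ if any two of its entries that are $l$ places apart are equal. A *pattern* of player $j$ is a finite nonempty sequence $p$ of his actions, with length $l(p)$. It is *basic* if it is not a repetition of a shorter pattern.

DEFINITION. *Frame.* A frame consists of a bound $L\in\{1,2,\dots,\infty\}$ and an integer threshold $K^j_p$ for each player $j$ and each basic pattern $p$ with $l(p)\le L$. Cyclic shifts of a pattern have the same threshold. If $L$ is finite, all thresholds are at least $3L-1$. If $L=\infty$, then $K^j_p\ge2l(p)$.

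The pattern $p$ *qualifies* at a history if the last $K^j_p$ actions of $j$ form a final segment of $\cdots ppp$. Player $j$ is *recognized* if some pattern of his qualifies. The *forecast* for him is then the first entry of the longest qualifying pattern. He *contradicts* the forecast if his next action is different. If he follows a qualifying pattern, its shifts continue to qualify.

For finite $L$ the priority rule is immaterial. If $a_{t-2L+1},\dots,a_t$ has periods $l,l'\le L$, then

$$a_{t+1-l}=a_{t+1-l-l'}=a_{t+1-l'}.\tag{1}$$

Thus all qualifying patterns give the same forecast. This is an elementary case of the periodicity principle of Fine and Wilf (1965).

### 3.3. *The Learning Process*

After each history the players independently draw predictions of their opponents' next actions. Each plays a best response to his prediction.

DEFINITION. *Admissible prediction.* Let the history $z$ end with the profile $s$. Take either $s$ itself or a profile that has directly followed $s$ somewhere in $z$. Replace the action of every recognized player by the forecast for him. Any profile obtained in this way is an admissible prediction at $z$.

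*Assumption A. Confusion.* There are $\epsilon>0$ and $\bar T$ such that, at every history of length at least $\bar T$ and for every admissible prediction $y$, each player $i$ predicts $y^{-i}$ with probability at least $\epsilon$.

*Assumption B. Recognition.* At every history, every prediction assigns probability one to the forecast for each recognized opponent.

A *model* for a given frame is a learning process that satisfies A and B. When nobody is recognized, Assumption A reduces to Sonsino's Assumptions A.1 and A.2. Assumption B applies his B.2 to one opponent at a time.

Play *converges* if it is eventually a periodic sequence of PNs.

DEFINITION. *Evidence requirement.* For finite $L$, $K^*(n,L)$ is the least integer $K\ge3L-1$ with the following property: in every generic simple $n$-player game, for every frame with bound $L$ and all thresholds at least $K$, every model converges almost surely. If there is no such integer, $K^*(n,L)=\infty$.

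We say that a game *defeats* a frame if some model for that frame converges with probability zero.

All our counterexamples use models of one kind. An *opening* is a finite nonempty history in which every action is a best response to a pure prediction that agrees with the forecasts then in force. In the model *generated* by an opening, the players hold these predictions until the opening is complete. At all other histories they choose uniformly among the admissible predictions. This model satisfies A and B, with $\epsilon=1/|S|$ and $\bar T$ equal to the length of the opening.

## 4. RECOGNIZING CONSTANT PLAY

When $L=1$, the obstacle in Example 2.2 determines the evidence requirement exactly.

PROPOSITION 4. *For $n\ge3$, $K^*(n,1)=n+1$. Moreover, some generic simple $n$-player game, with four actions per player, defeats every frame with $L=1$ and all thresholds at most $n$.*

The reason for the upper bound is that, in the long run, an equilibrium can be played whenever the players' trembles cannot contradict a forecast. Avoiding equilibrium therefore takes a wrong forecast at every date. With thresholds of at least $K$, each player can supply only one wrong forecast in $K$ dates.

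## 5. TWO AND THREE PLAYERS

With two players, a small increase in the original requirement is enough.

PROPOSITION 5.1. *For every finite $L$, $K^*(2,L)\le4L$.*

With three players, two of them can follow short cycles that drive the third through a much longer one. The third player's record may imitate a short cycle for a long time before it surprises the others. The next result finds, up to a linear term, the evidence needed to rule this out.

PROPOSITION 5.2. *Let $L$ be finite.*

*(a) If $L\ge2$, then $K^*(3,L)\le\lfloor L^2/2\rfloor+6L$.*

*(b) If $L\ge16$, some generic simple three-player game defeats every frame with bound $L$ and all thresholds at most $(L-5)(L-7)/2$.*

*Consequently $K^*(3,L)=L^2/2+O(L)$.*

Two cycles of length at most $L$ can have a joint period close to $L^2$. The factor $1/2$ comes from confusion. Before the third player is recognized, the other two must maintain their cycles whether they predict his last action or his next one. This forces a shorter joint period.

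## 6. FOUR PLAYERS

We define a game $\Gamma_1$ with common payoff $u$. Players 1 and 2 choose from $\{0,1,2\}$. Player 3 chooses $v\in\mathbb Z_4$, and player 4 chooses $(w,b)\in\mathbb Z_4\times\mathbb Z_2$.

For $v\in\mathbb Z_4$, let $\rho_c(v)$ be the odd element of $\{v,v+1\}$ if $c=2$, and the even element if $c\in\{0,1\}$. The payoff is zero if players 1 and 2 choose different actions. If both choose $c$, it is

$$u=1+2[\rho_c(v)=\rho_c(w)]+2[v=\rho_c(v)]+2[w=\rho_c(w)]+[b\equiv v\ (\mathrm{mod}\ 2)].$$

A bracket equals one if its condition holds and zero otherwise.

The first pair acts as a clock. The second pair is a counter that completes one cycle for every two cycles of the clock. The bit $b$ records whether player 4 anticipated the counter's latest step.

PROPOSITION 6. *The generic identical-interest game $\Gamma_1$ defeats every frame with $2\le L<\infty$. Hence $K^*(n,L)=\infty$ for all $n\ge4$ and all finite $L\ge2$.*

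Under joint recognition, play in $\Gamma_1$ converges almost surely by Sonsino's Proposition 5.2. The failure comes from noticing individual regularities.

## 7. PATTERNS OF UNBOUNDED LENGTH

The counter in $\Gamma_1$ escapes recognition because its period exceeds $L$. When $L=\infty$, every cycle that lasts is eventually recognized. We now let the clock and the counter exchange roles whenever this happens.

There are two difficulties. The game is fixed while the thresholds are arbitrary, so the players cannot simply count the dates until recognition. Also, a confused player may guess correctly, and such a guess must not start an exchange too early.

Both are resolved by placing long constant stretches in the counter's cycle. At the end of such a stretch, the counter is always recognized. It is forecast to stay if only the constant pattern qualifies, and to move if its whole cycle qualifies. The exchange can safely depend on this forecast.

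### 7.1. *The Game*

In the game $\Gamma_2$, an action consists of a *label* in $\mathbb Z_4$ and a *value* in $\mathbb Z_6$. Players 1 and 2 form one pair and use labels 0 and 2. Players 3 and 4 form the other pair and use labels 1 and 3. Thus each player has twelve actions.

Suppose that partners use the same label. Then one pair has some label $g$ and the other has $g+1$. We call them the *leaders* and the *followers*, respectively. The profile is *regular* if, in addition, the two leaders have the same value.

Put $\varphi(4)=1$, $\varphi(5)=2$, and $\varphi(y)=0$ for the other $y\in\mathbb Z_6$. Let $r_y(x)$ be the element of $\{x-1,x,x+1\}$ that is congruent to $\varphi(y)$ modulo 3. The common payoff is defined as follows.

* At a regular profile with leaders' value $y$ and followers' values $x,x'$,
$$u=1+3[r_y(x)=r_y(x')]+3[x=r_y(x)]+3[x'=r_y(x')],$$
except that $u=8$ when $y=x=x'=4$.
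* If one pair plays $(g,4)$ and $(g+2,1)$, in either order, and both other players play $(g+1,4)$, then $u=9$.
* At every other profile, $u=0$.

### 7.2. *The Nonconvergence Result*

Let $q_k=3\cdot2^k-2$, so that $q_0=1$ and $q_{k+1}=2q_k+2$. Define

$$P_k=0^{q_k}\,1\,2\,3^{q_k}\,4\,5,$$

where exponents denote repetition. This pattern has length $6\cdot2^k$. When the leaders' values follow $P_k$, the followers' values follow $P_{k+1}$. The mechanism is the familiar divide-by-two counter of digital circuits.

```
leaders     4 5 0 1 2 3 4 5 0 1 2 3 4 5 0 1 2 3 4 5
followers   1 2 3 3 3 3 4 5 0 0 0 0 1 2 3 3 3 3 4 5
```

FIG. 7.1. The pattern $P_0$ drives $P_1$.

PROPOSITION 7. *The generic identical-interest game $\Gamma_2$ defeats every frame with $L=\infty$. For each such frame there is a model whose play follows a single path with probability one. The path consists of finite stages $k=0,1,2,\dots$ with these properties:*

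*(a) In stage $k$, one pair's values follow $P_k$ and the other pair's values follow $P_{k+1}$.*

*(b) By the end of stage $k$, the second pair is recognized as following $P_{k+1}$.*

*(c) Every stage contains a profile that is not a PN, and the path is not eventually periodic.*

## 8. DISCUSSION OF ASSUMPTIONS

### 8.1. *The Form of Confusion*

Sonsino does not give a formal model for patterns of partial dimensionality, so Assumption A is our choice. The counterexamples allow some variation in it. They work for any probabilities on the admissible predictions that are bounded away from zero. They also work if a player combines different admissible predictions for different opponents, since the proofs treat each predicted action separately.

Like the original theorem, our positive results allow arbitrary further predictions about unrecognized opponents. Our negative results show that A and B do not guarantee convergence. They do not say that every model fails. In particular, we leave open what happens for $L=\infty$ when every prediction about unrecognized opponents has probability at least $\epsilon$. For $L=3$, Example 2.1 shows that this stronger assumption is not enough.

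### 8.2. *Priority to Short Patterns*

Reversing the priority rule does not secure convergence in $\Gamma_2$. Suppose that the shortest qualifying pattern gives the forecast, and that all patterns of length one have the same threshold $K_0$. Let $k$ be the largest index with $q_k<K_0$.

The construction in the proof of Proposition 7 is unchanged until stage $k$, since no constant pattern qualifies earlier. In stage $k$ the followers are always forecast to stay at the end of a stretch of 3s, so the stage never ends. Take an opening that lasts until the leaders of that stage are recognized. The same proof gives an eventually periodic path that is out of equilibrium once in every cycle.

## APPENDIX: PROOFS OMITTED IN THE TEXT

### *Lemmas for the Convergence Results*

Fix a generic simple game, a frame with finite $L$, and a model. Let $K$ and $\bar K$ be the smallest and largest thresholds.

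An *admissible move* is a profile in which each player best responds to some admissible prediction. Different players may use different predictions, so the admissible moves form a product set. After date $\bar T$, each has conditional probability at least $\epsilon^n$.

The *state* of a history of length at least $\bar K$ consists of its last $\bar K$ profiles and the set $E$ of ordered pairs of profiles that have occurred consecutively. There are finitely many states. The state determines the forecasts and the admissible moves. Together with the next profile, it determines the next state.

We use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Section 12.15). For an adapted sequence of events, it says that infinitely many occur almost surely on the set where the sum of their conditional probabilities, given the past, diverges. Hence, almost surely, the set $R$ of states visited infinitely often is closed under admissible moves.

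Fix a realization with this property in which no transition of probability zero occurs. Since $E$ only grows, it is the same in all states of $R$. Therefore, if a state in $R$ ends with $s$ and $x$ is an admissible move there, then $(s,x)\in E$.

LEMMA A.1. *At every state in $R$, either some admissible move contradicts a forecast or some admissible move is a PN.*

*Proof.* Let $X$ be the set of admissible moves, and suppose that none contradicts a forecast. Each $x\in X$ has previously followed the current profile and agrees with all forecasts. It is therefore an admissible prediction, so $\mathrm{BR}(x)\in X$. Thus $X$ is closed and contains a PN. ∎

This is a version of the spanning argument in Sonsino's Lemma 4.1.

Call a state *locked* if every player is recognized and following the forecasts forever produces only PNs. By Assumption B, play converges if $R$ contains a locked state. We also have the following fact.

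$(*)$ If a state in $R$ ends with $L$ repetitions of one PN, then $R$ contains a locked state.

Indeed, all forecasts at such a state agree with that PN. Repeating it is admissible, and after $\bar K$ repetitions the state is locked.

From any state in $R$, define a *guided continuation* by these rules:

1. If some admissible move contradicts a forecast, make such a move.
2. Otherwise, if the last profile is a PN and nobody is forecast to change his action, repeat it.
3. Otherwise, make an admissible move that is a PN.

This continuation is hypothetical, but all its states belong to $R$. Call a date *quiet* if rule 2 or 3 is used. At a quiet date a PN is played, and no admissible move contradicts a forecast.

Finally, call a player *hidden* at a state if he is not recognized there, or after any continuation of fewer than $2L$ dates.

LEMMA A.2. *A player who contradicts a forecast at date $t$ is not recognized at any of $z_t,\dots,z_{t+K-2L-1}$, however play continues. In particular, if $K\ge4L$, he is hidden at $z_t$.*

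*Proof.* A pattern qualifying at one of these histories would cover dates $t-2L,\dots,t$. The contradicted pattern covers dates $t-2L,\dots,t-1$. By (1), the two would prescribe the same action at date $t$. ∎

LEMMA A.3. *Suppose that $R$ has no locked state. If dates $t+1,\dots,t+L$ of a guided continuation are quiet, then at least two players are recognized at one of $z_{t+1},\dots,z_{t+L-1}$.*

*Proof.* The profiles at these dates are PNs, and by $(*)$ they are not all equal. So at one of the listed histories, the last profile is a PN $s$ and some player $j$ is forecast to change his action. If only $j$ were recognized, he could admissibly predict $s^{-j}$ and play $s^j$. This would contradict the forecast, although the next date is quiet. ∎

LEMMA A.4. *Suppose that $K\ge4L$ and $R$ has no locked state. Then at every state in $R$, at least two players are not hidden.*

*Proof.* Suppose that all players except possibly $j$ are hidden at $z_t$. In a guided continuation, only $j$ can be recognized at $z_t,\dots,z_{t+2L-1}$. By Lemma A.2, at most one of the dates $t+1,\dots,t+2L$ is not quiet. Some $L$ consecutive dates among them are therefore quiet, contrary to Lemma A.3. ∎

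### *Proof of Proposition 4*

*Upper bound.* Let $L=1$ and $K\ge n+1$. A player who contradicts a forecast changes his action, so his next contradiction comes at least $K$ dates later. Among any $n+1$ consecutive dates of a guided continuation, one must therefore be quiet. A PN is played at that date, and $(*)$ gives a locked state.

*Lower bound.* We adapt the token ring of Dijkstra (1974). Each player's action set is $\mathbb Z_3\cup\{\star\}$. For $k\in\mathbb Z_3$ and $0\le h<n$, consider the profile in which the first $h$ players choose $k+1$ and the others choose $k$. Let $C$ be the set of these $3n$ profiles.

If $s^{-i}$ is the restriction of a profile in $C$, put

$$\mathrm{BR}^1(s)=s^n+1\quad\text{for }i=1,\qquad\mathrm{BR}^i(s)=s^{i-1}\quad\text{for }i\ge2.$$

Otherwise put $\mathrm{BR}^i(s)=\star$. A player receives one for the specified response and zero for any other action.

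To see that the game is simple, let $X$ be closed. If some $X^j$ contains $\star$, then all do, and $X$ contains the PN $(\star,\dots,\star)$. If none does, closure gives $X^1\subseteq\dots\subseteq X^n$ and $X^n+1\subseteq X^1$. Hence $X=\mathbb Z_3^n$. But no profile in $C$ has $s^2=s^1+1$. Since $n\ge3$, player $n$ responds to such a profile with $\star$, a contradiction.

Best responses move cyclically through $C$, with the players changing their actions in rotation. Take one circuit as the opening. It is valid because, when $L=1$, predicting the last profile agrees with all forecasts.

After the opening, the player about to move has kept his action for $n$ dates and is recognized. Any past successor of the current profile differs from it only in his coordinate. Thus the current profile is the only admissible prediction. Play stays in $C$, which contains no PN. ∎

### *Proof of Proposition 5.1*

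Let $n=2$ and $K\ge4L$, and suppose that $R$ has no locked state. A contradiction in a guided continuation would make one player hidden, contrary to Lemma A.4. So all its dates are quiet.

By Lemma A.3, both players become recognized. From then on the continuation follows their forecasts and consists of PNs. It has reached a locked state, a contradiction. ∎

### *Proof of Proposition 5.2(a)*

Put $D=\lfloor L^2/2\rfloor$ and $W=D+L+1$, and assume $K\ge D+6L$. Since $L\ge2$, we have $D\ge L$. We may suppose that $R$ has no locked state. By Lemma A.4, no state in $R$ has two hidden players.

LEMMA A.5. *Consider $W$ consecutive quiet dates of a guided continuation. Suppose that before each of them, players 1 and 2 are recognized and player 3 is not. Then player 3's actions at these dates have no period $l\le L$.*

*Proof.* Number the dates $1,\dots,W$. Players 1 and 2 follow patterns of lengths $l_1,l_2\le L$. Extend their actions to periodic sequences $x^1,x^2$, and let $x^3_t$ be player 3's best response to $(x^1_t,x^2_t)$. Play at these dates is $x_1,\dots,x_W$.

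Each of these profiles is a PN. Player 1 may also admissibly predict that player 3 repeats his last action, and doing so cannot lead him to contradict the forecast. Hence, for $2\le t\le W$,

$$x^1_t=\mathrm{BR}^1(x^2_t,x^3_t)=\mathrm{BR}^1(x^2_t,x^3_{t-1}).\tag{2}$$

Suppose that $x^3_1,\dots,x^3_W$ has period $l\le L$. There is a positive multiple $d\le D$ of $l_2$ that is congruent to $0$, $1$, or $-1$ modulo $l$:

* If $l=1$, take $d=l_2$.
* If $\gcd(l,l_2)>1$, take their least common multiple.
* Otherwise choose $1\le h\le l/2$ with $hl_2\equiv\pm1\pmod l$, and take $d=hl_2$.

For $2\le t\le W-d$, we have $x^2_{t+d}=x^2_t$. According to the residue of $d$, we also have

$$x^3_{t+d}=x^3_t,\qquad x^3_{t+d-1}=x^3_t,\qquad\text{or}\qquad x^3_{t+d}=x^3_{t-1}.$$

In each case (2) gives $x^1_{t+d}=x^1_t$. This holds for at least $L\ge l_1$ consecutive values of $t$, and so for all $t$. Thus the whole sequence $x$ has period $d$. Since $W-l\ge d$, the whole sequence $x^3$ has period $l$. Since $W>d$, every $x_t$ is a PN and every pair $(x_t,x_{t+1})$ belongs to $E$.

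Now continue along $x$ beyond date $W$. All forecasts agree with $x$; for player 3 this follows from (1) and $W\ge2L$. Each next profile is therefore an admissible prediction and, being a PN, an admissible move. Within $\bar K$ dates player 3 is recognized and the state is locked, a contradiction. ∎

We next show that a guided continuation eventually has only quiet dates, with two fixed players recognized and the third unrecognized.

If all its dates are quiet, Lemma A.3 gives two recognized players, who remain recognized. The third is never recognized afterwards, since the state would be locked.

Otherwise, suppose that player 3, say, contradicts a forecast at date $t_0$. Let $t_2\le\infty$ be the next date that is not quiet. By Lemma A.2, player 3 is hidden at $z_t$ for $t_0\le t\le t_0+K-4L$. A contradiction by another player in this interval would produce two hidden players. Hence

$$t_2>t_0+K-4L.$$

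By Lemma A.3, players 1 and 2 are recognized at some $z_{t_1}$ with $t_0<t_1\le t_0+L-1$. They remain recognized before date $t_2$. Our choice of $K$ gives

$$t_1+W\le t_0+K-4L.\tag{3}$$

Player 3 is not recognized at any $z_t$ with $t_1\le t<t_2$. Otherwise take the first such $t$. Lemma A.2 and (3) give $t\ge t_1+W$. His last $W$ actions have a period of at most $L$, because $W\le K$. This contradicts Lemma A.5.

Suppose that $t_2$ is finite. By (3), Lemma A.5 applies to the $W$ dates preceding it. Player 3 cannot be recognized while these dates are among the last $K$. Since $K-W\ge2L$, he is hidden at $z_{t_2}$. So is the player who contradicts a forecast at date $t_2$. This is impossible, and therefore $t_2=\infty$.

In either case, number the players so that the unrecognized one is player 3. The guided continuation is eventually a periodic sequence of PNs, and its states eventually run through a cycle $Z\subseteq R$.

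Actual play visits $Z$ infinitely often. At a state of $Z$, Assumption B determines player 3's action. Any departure from the cycle therefore involves a contradiction by player 1 or 2. That player is then hidden by Lemma A.2, and player 3 is hidden by Lemma A.5 and $K-W\ge2L$. States with two hidden players are outside $R$, so there are only finitely many departures. Actual play eventually follows $Z$ and converges. ∎

### *Proof of Proposition 5.2(b)*

Let $m$ be the largest odd integer with $2(m+2)\le L$. The numbers $a=m$, $b=m+1$, and $c=m+2$ are pairwise coprime. Put $Q=2ab$. Since $2m\ge L-7$ and $L\ge16$,

$$Q\ge(L-5)(L-7)/2\ge3L-1.$$

The three action sets are $\mathbb Z_{2a}$, $\mathbb Z_{2b}$, and $\mathbb Z_{2c}$, each with an extra action $\star$. A player receives one for the response specified below and zero otherwise. If an opponent plays $\star$, the response is $\star$. The other responses are defined by the Chinese remainder theorem.

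* Player 1 takes the unique $\tau\in[0,2bc)$ that is congruent to $s^2$ modulo $2b$ and to one of $s^3,s^3+1$ modulo $2c$. He plays $\tau\bmod2a$ if $1\le\tau\le Q$, and $\star$ otherwise.
* Player 2 does the same, with $a$ and $b$ exchanged and $s^1$ in place of $s^2$.
* Player 3 plays $\star$ if $s^1$ and $s^2$ differ in parity. Otherwise he takes the unique $\tau\in[0,Q)$ congruent to $s^1$ modulo $2a$ and to $s^2$ modulo $2b$, and plays $\tau\bmod2c$.

For $0\le\tau\le Q$, put

$$y_\tau=(\tau\bmod2a,\ \tau\bmod2b,\ \tau\bmod2c).$$

Let $y^-_\tau$ be $y_\tau$ with its third coordinate reduced by one. Since $Q<2ac<2bc$,

$$\mathrm{BR}(y_\tau)=\mathrm{BR}(y^-_\tau)=\begin{cases}y_\tau,&1\le\tau<Q,\\y_0,&\tau=Q.\end{cases}\tag{4}$$

Thus $y_1,\dots,y_{Q-1}$ are PNs. The profile $y_0$ is not, because $\mathrm{BR}^1(y_0)=\star$.

The game is simple. A closed set in which $\star$ occurs contains $(\star,\star,\star)$. Any other closed set contains some $y_\tau$ with $\tau<Q$, by player 3's rule. Here $\tau\ne0$, so this profile is a PN.

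Fix a frame with all thresholds at most $Q$, and consider the path that repeats $y_0,\dots,y_{Q-1}$. Player 3's action increases by one at each date, except for a *reset* to zero every $Q$ dates. A reset is not an increase by one, because $2c$ does not divide $Q$.

Along this path, every forecast is the player's last action plus one. For players 1 and 2 this follows from (1). For player 3, a qualifying pattern of length $l$ covers at least $3L-1\ge2l+1$ dates. If these dates included a reset, they would include another at distance $l<Q$. So they include none, and the claim follows.

Take $y_0,\dots,y_{Q-1}$ as the opening, with successive predictions $y_Q,y_1,\dots,y_{Q-1}$. Afterwards players 1 and 2 are always recognized. Suppose that the last profile is $y_{\tau-1}$.

If $\tau<Q$, every admissible prediction is $y_\tau$ or $y^-_\tau$. If $\tau=Q$, player 3's last $Q$ actions have period $2c\le L$. He is recognized, and the only admissible prediction is $y_Q$. By (4), play follows the path forever and visits $y_0$ infinitely often. ∎

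### *Proof of Proposition 6*

In $\Gamma_1$, players 1 and 2 strictly prefer to match each other. Suppose that both are predicted to play $c$. Player 3's best response to $(w,b)$ is $\rho_c(w)$. It earns at least four from the terms he can affect, while any other action earns at most three. Player 4's best response to $v$ is $(\rho_c(v),v\bmod2)$.

Let $c_1,c_2,\dots$ repeat the basic pattern $0^{L-2}\,1\,2$. Put $v_0=0$ and $v_t=\rho_{c_t}(v_{t-1})$. Then $v_t$ increases by one at each date with $c_t=2$ and at the following date, and is otherwise unchanged. We need two facts.

First, $(c_t,v_t)$ determines $v_{t+1}$, because $c_{t+1}=2$ exactly when $c_t=1$.

Second, no $3L-1$ consecutive terms of $(v_t)$ have a period $l\le L$. Such a stretch contains an increase, which lies between two of its terms that are $l$ places apart. There are at most two increases in $l$ dates, so these terms differ modulo 4.

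Take as the opening the PNs

$$\bigl(c_t,\ c_t,\ v_t,\ (v_t,v_t\bmod2)\bigr),\qquad1\le t\le\bar K,$$

each predicted correctly, where $\bar K$ is the largest threshold. These predictions agree with all forecasts, by (1) and the second fact.

We claim that at every later date $t$, players 1 and 2 play $c_t$ and $v=w=v_t$. Suppose this holds through date $t$. Players 1 and 2 are recognized and play $c_{t+1}$. Players 3 and 4 are not recognized. By the first fact, every admissible prediction of $v$ or $w$ is $v_t$ or $v_{t+1}$. The map $\rho_{c_{t+1}}$ sends both to $v_{t+1}$, which proves the claim.

Whenever $c_{t+1}=2$, player 4 predicts $v_t$ with probability at least $\epsilon$. His bit $b$ is then wrong, and the profile is not a PN. By Lévy's lemma this happens infinitely often, almost surely.

For $n>4$, add players who have a single action. ∎

### *Proof of Proposition 7*

LEMMA A.6. *The following best responses in $\Gamma_2$ are strict.*

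*(a) If a player's partner plays $(g+1,x)$ and both other players play $(g,y)$, his best response is $(g+1,r_y(x))$.*

*(b) If his partner plays $(g,y)$ and the others play $(g+1,x)$ and $(g+1,x')$, his best response is $(g,y)$, unless $y=x=x'=4$. In that case it is $(g+2,1)$.*

*Proof.* (a) Consider actions with label $g+1$. If $x\ne r_y(x)$, the stated action earns 7 and the others earn at most 4. If $x=r_y(x)$, it earns 8 or 10 and the others earn at most 7. An action with the other label earns a positive payoff only if $y=4$ and $x=1$. That payoff is 9, while the stated action earns 10.

(b) The only action with label $g$ and a positive payoff is $(g,y)$. An action with label $g+2$ has a positive payoff only if it is $(g+2,1)$ and $y=x=x'=4$. It then earns 9, against 8 for $(g,4)$. ∎

*The path.* Fix a frame with $L=\infty$. In *schedule $k$*, the leaders use label $k$ and the followers use label $k+1$, both modulo 4. Their values are

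$$\begin{aligned}\text{leaders:}&\quad4\,5\,P_k\,P_k\cdots,\\\text{followers:}&\quad1\,2\,3^{q_{k+1}}\,4\,5\,P_{k+1}\,P_{k+1}\cdots.\end{aligned}$$

The followers' value rises by zero or one at each date. Because $q_{k+1}=2q_k+2$, it is always congruent modulo 3 to $\varphi(y)$, where $y$ is the leaders' value. A *test date* is one at which the schedule gives both pairs the value 4. Just before a test date, the followers have played the value 3 for $q_{k+1}$ dates.

Stage 0 starts at date 1, and stage $k$ follows schedule $k$. It ends just before the first test date for which both followers are forecast to play the value 4. That date becomes the first date of stage $k+1$. The old followers play $(k+1,4)$, continuing their pattern, and the old leaders play $(k+2,1)$. This defines a path, whether or not every stage ends.

Divide each player's record into *epochs*, the maximal intervals on which his label is constant. During an epoch he follows a single $P_k$: as a follower in stage $k-1$ if $k\ge1$, and then as a leader in stage $k$. Once completed, this epoch contains two disjoint constant stretches of length $q_k$. All constant stretches in his earlier epochs are shorter.

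LEMMA A.7. *Suppose that a player's record along the path ends with $pp$, where $p$ is basic. Then $pp$ lies within his current epoch. Either $p$ has length one, or it is a shift of that epoch's pattern $P_k$, with the epoch's label.*

*Proof.* Let $l=l(p)$, and let $t$ be the first date of the current epoch. Suppose that $pp$ starts before $t$. Then $p$ contains both labels, so dates $t-1$ and $t$ lie in its second copy. The label therefore also changes at date $t-l$. It follows that the previous epoch lies within dates $t-l,\dots,t-1$.

At least one of the two long constant stretches of that epoch lies wholly within one copy of $p$. If it lies in the first copy, moving it forward by $l$ places it in the current epoch, whose label is different. If it lies in the second, moving it back by $l$ places it before the previous epoch, where no constant stretch is so long. Both cases are impossible.

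Thus $pp$ lies in the current epoch. If it is not constant, it contains one of the values $1,2,4,5$, and so contains that value twice at distance $l$. Each of these values occurs once in $P_k$. Hence $l$ is a multiple of the length of $P_k$. Since $p$ is basic, the lengths are equal. ∎

Thresholds are at least $2l(p)$, so the lemma applies to every qualifying pattern. In particular, once a shift of the current epoch's pattern qualifies, that pattern gives the forecast at every later history in the epoch.

Every stage therefore ends. If stage $k$ did not, $P_{k+1}$ would eventually qualify for both followers, and they would be forecast to play 4 at the next test date. Conversely, a forecast of 4 after the value 3 can come only from $P_{k+1}$. This proves (a) and (b) for the path. It also shows that throughout each stage $k\ge1$, the leaders are recognized and forecast to follow schedule $k$.

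At the first test date of stage $k$, the followers' epoch has lasted only $q_{k+1}+2$ dates. By Lemma A.7, their full pattern cannot yet qualify. The stage continues, and all four players play the value 4. This is not a PN, by Lemma A.6(b). Also, each record has arbitrarily long constant stretches and is not eventually constant. It is therefore not eventually periodic. This proves (c).

*The players follow the path.* Let date $t$ belong to stage $k$, and let $x_t$ be the followers' current value. Let $y$ and $x$ be the values that schedule $k$ prescribes for the leaders and followers at date $t+1$. Call a prediction *good* if:

1. it gives both leaders the action $(k,y)$;
2. it gives each follower the label $k+1$ and a value in $\{x_t,x_t+1\}$;
3. when $t+1$ is a test date, it gives both followers the value 4 if and only if both are forecast to play 4.

Suppose that every player holds a good prediction. Since $x\in\{x_t,x_t+1\}$ and $x\equiv\varphi(y)\pmod3$,

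$$r_y(x_t)=r_y(x_t+1)=x.$$

By Lemma A.6(a), both followers play $(k+1,x)$. By Lemma A.6(b), a leader plays $(k,y)$ unless $y=4$ and he predicts 4 for both followers. That exception implies $x=r_4(4)=4$, so it can occur only at a test date. By condition 3, it occurs exactly when the stage ends, and both leaders then play $(k+2,1)$. Good predictions thus keep play on the path.

Choose $k_0\ge1$ such that $q_{k_0+1}$ is at least every threshold for a pattern of length one. There are only finitely many such patterns. We take as the opening the path through the first date of stage $k_0$.

To check that this is an opening, let everyone predict the first profile correctly; it is a PN. At later dates, predict the leaders by the schedule, recognized followers by the forecasts, and unrecognized followers by their last actions. These predictions are good, by Lemma A.7. They also agree with any forecasts for the leaders. This was shown above for stages $k\ge1$. In stage 0 it holds because $P_0$ has no equal consecutive entries, so no pattern of length one qualifies.

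Finally, every admissible prediction after the opening is good. Condition 1 holds because the leaders are recognized. For condition 2, a prediction about a follower is his last action, a forecast, or his action after an earlier occurrence of the current profile. The first is immediate, and Lemma A.7 covers the second. In the third case the labels show that he was also a follower at that earlier date. A follower always keeps his label and raises his value by zero or one, even when the stage ends.

Condition 3 holds because, before a test date, each follower has kept one action for $q_{k+1}\ge q_{k_0+1}$ dates. Both are recognized, and all admissible predictions use the forecasts for them.

The model generated by the opening therefore follows the path with probability one. ∎
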